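# Exact Controllability of Time-dependent Neutral Parabolic Equations with Multiplicative Noise: a Semimartingale Dichotomy and a Sharp Threshold for Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-autonomous neutral parabolic equations with variable delays in a Hilbert space, with linear multiplicative noise and finitely many adapted scalar controls in the drift. The nonlinearities are Lipschitz, the neutral term is a contraction, the noise operators commute, and the integral of the control may be improper at the terminal time. For one continuous noise whose operator satisfies a cyclicity condition, we prove that the system is exactly controllable at every time if and only if the noise is nowhere a semimartingale. For fractional Brownian noise of Hurst index $H\in(0,1)$, we consider controls whose primitive has a given concave modulus of continuity $\omega$. Exact controllability then holds if and only if $H\neq\frac12$, the cyclicity condition holds, and $\int_0^1\omega(h)h^{H-2}dh=\infty$. In particular, a suitable multiplicative fractional noise of arbitrarily small intensity makes a neutral heat equation, in any dimension, exactly controllable in $L^2$ by one scalar control of this kind.

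**Keywords:** Exact controllability. Neutral stochastic functional differential equations. Fractional Brownian motion. Semimartingale. Adapted control.

## 1. Introduction

A system is exactly controllable when every state can be reached at a prescribed time. In infinite dimensions this is rare. Triggiani [22, 23] showed that it fails for linear systems when the control operator is compact, or when it is bounded and the semigroup is compact. A stochastic system has a further difficulty: the control must not use the future of the noise.

Lakhel [11] considered exact controllability for time-dependent neutral equations with variable delays and additive fractional Brownian motion (fBm), with a heat equation as the application. Both difficulties remain in that paper. It assumes that the operator $u\mapsto\int_0^TU(T,s)Bu(s)ds$ is invertible modulo its kernel, which is impossible for the compact evolution family $U$ of the application (compare [8]). Its control also depends on the noise up to time $T$.

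We ask whether such a parabolic system can be exactly controllable by adapted controls, and whether it matters that the noise is fractional. Both answers are positive when the noise also acts multiplicatively. The system is

$$
\begin{cases}
dz(t)=\big[A(t)x(t)+f(t,x(t-\rho(t)))+Bu(t)\big]dt+\sigma(t)dB^{H_0}(t)+\displaystyle\sum_{j=1}^mC_jz(t)\circ d\beta_j(t),\\
z(t)=x(t)+g(t,x(t-r(t))),\qquad 0\le t\le T,\\
x(t)=\varphi(t),\qquad -\tau\le t\le0 .
\end{cases}\tag{1.1}
$$

Here $A(t)$ is a parabolic family in variational form on a Hilbert space $X$, the control $u$ takes values in $\mathbb R^d$, and $B^{H_0}$ is a Hilbert-valued fBm with $H_0>\frac12$. The $C_j$ are commuting bounded operators, and $\beta$ is a continuous adapted process. When all $C_j$ vanish, (1.1) is the equation of [11].

Controls are adapted and square integrable on compact intervals before the terminal time, and their primitive is continuous up to that time. Some such relaxation is unavoidable, because integrable controls reach only a meagre set (Remark 3.11). The cyclicity condition asks that the vectors $C_{j_1}\cdots C_{j_k}Be$, with $k\ge1$ and $e\in\mathbb R^d$, have dense span in the dual of the form domain. Under the hypotheses of Section 3 we prove two results.

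* **Arbitrary continuous noise** (Theorem 3.4). Let $m=1$ and assume cyclicity. Then (1.1) is exactly controllable at every time if and only if $\beta$ is nowhere a semimartingale.
* **Fractional noise** (Theorem 3.5). Let the $\beta_j$ be independent fBms of index $H$, with the natural filtration of the noises. Then (1.1) is exactly controllable by controls whose primitive has concave modulus $\omega$ if and only if $H\neq\frac12$, cyclicity holds, and $\int_0^1\omega(h)h^{H-2}dh=\infty$. For $\alpha$-Hölder primitives the last condition is $\alpha\le1-H$.

These criteria do not involve the nonlinearities, the delays or the additive noise. When they hold, the state can also follow any adapted path in the energy space that starts at $\varphi(0)$. It does so with probability one, within any prescribed tolerance, and with an arbitrarily small primitive of the control.

Recent work on adapted controls mostly concerns Brownian noise. For finite-dimensional linear Itô systems with square-integrable controls, exact controllability requires a surjective control in the diffusion [14]; see [16] for the role of less integrable drift controls. Lü and Wang [15] turn anticipating controls of evolution equations into adapted ones, again through a control in the diffusion. With one distributed drift control, the stochastic heat equation is null controllable under conditions on the noise coefficient [9, 13], and can fail to be so for a smooth coefficient [10]. Gassiat and Suciu [7] prove a finite-dimensional, pathwise Chow–Rashevskii theorem with a rough drift. We know of no earlier result in which noise gives exact controllability of a parabolic equation by finitely many scalar controls, or in which controllability characterizes non-semimartingales.

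The proofs use several known ideas. The exponential change of unknown is due to Doss [6] and Sussmann [21], and is used for control in [2]. Generating new directions by oscillating controls follows the saturation method of Agrachev and Sarychev [1]. Here each new direction comes from an arbitrage. Arbitrage for fBm goes back to Rogers [20], and free lunches for non-semimartingales to Delbaen and Schachermayer [5]. Lemma 3.7 adapts the discrete Doob decomposition argument of Beiglböck, Schachermayer and Veliyev [3]. Attaining a random variable by corrections on shrinking intervals is in the spirit of [17]. The necessity of the integral condition rests on Young's estimate [24].

Section 2 collects the facts needed about parabolic equations, fBm and semimartingales. Section 3 states and proves the results. Section 4 applies them to a neutral heat equation.

## 2. Preliminaries

### 2.1. Time-dependent parabolic equations

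Let $V\subset X\subset V^*$ be separable real Hilbert spaces with dense continuous embeddings, and assume throughout that $V\ne X$. The norm of $X$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ denotes both its inner product and the duality. Put

$$
\mathcal E_t=C([0,t];X)\cap L^2(0,t;V),\qquad \|x\|_{\mathcal E_t}=\sup_{s\le t}\|x(s)\|+\|x\|_{L^2(0,t;V)} .
$$

The self-adjoint contraction semigroup $(P_t)$ associated with the form $\|\cdot\|_V^2$ satisfies

$$
\|P_tx\|_V^2\le t^{-1}\|x\|^2,\qquad \int_0^\infty\|P_tx\|_V^2dt=\tfrac12\|x\|^2. \tag{2.1}
$$

A family $A(t)\in\mathcal L(V,V^*)$, $0\le t\le T$, is called *parabolic* if it is weakly measurable, uniformly bounded, and satisfies $\langle A(t)w,w\rangle\le-\kappa\|w\|_V^2+\lambda\|w\|^2$ for some $\kappa>0$ and $\lambda\in\mathbb R$.

**Lemma 2.1** ([12, Chapter 3]). *Let $A$ be parabolic, $w_a\in X$ and $h\in L^2(a,b;V^*)$. The problem $w'=Aw+h$, $w(a)=w_a$, has a unique solution in $C([a,b];X)\cap L^2(a,b;V)$, and*

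$$
\sup_{[a,b]}\|w\|^2+\int_a^b\|w\|_V^2\le c(\kappa,\lambda,T)\Big(\|w_a\|^2+\int_a^b\|h\|_{V^*}^2\Big).
$$

Our obstructions come from a weak smoothing effect. Define

$$
\mathcal K(s,x)=\inf_{w\in V}\big(\|x-w\|+s\|w\|_V\big),\qquad X_{\log}=\Big\{x\in X:\sup_{0<s\le1/2}|\log s|^{1/2}\mathcal K(s,x)<\infty\Big\}.
$$

This linear space contains $V$. It is invariant under every operator that is bounded on both $X$ and $V$.

**Lemma 2.2.** *The space $X_{\log}$ is meagre in $X$. If $h\in L^\infty(a,b;V^*)$ in Lemma 2.1, then $w(b)\in X_{\log}$.*

*Proof.* The set where the supremum is at most $n$ is closed, convex and symmetric. If it had an interior point, it would contain a ball around $0$. For some fixed $s$ we would then have $\mathcal K(s,x)<\|x\|/2$ for all $x\ne0$. By iteration, every $x$ would be the sum of a series convergent in $V$. This contradicts $V\ne X$.

For the second claim, we allow constants to depend on $A$, $w$ and $h$. If $w(t)\in V$, Lemma 2.1 applied to $w-w(t)$ on $[t,b]$ gives

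$$
\|w(b)-w(t)\|^2\le c(b-t)(1+\|w(t)\|_V^2).
$$

Since $w\in L^2(a,b;V)$ and $\int_s^{\sqrt s}dr/r=\frac12|\log s|$, for small $s$ there is a $t$ with $s\le b-t\le\sqrt s$ and $(b-t)\|w(t)\|_V^2\le c/|\log s|$. Using $w(t)$ in the infimum gives $\mathcal K(s,w(b))^2\le c(\sqrt s+1/|\log s|)$. ∎

### 2.2. Fractional Brownian motion

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. An fBm of index $H\in(0,1)$ is a continuous centred Gaussian process with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. It is $H$-self-similar and has stationary increments. These are mixing, hence ergodic, because their correlations tend to zero. An fBm generates the same filtration as a Wiener process [18, Chapter 5].

Let $B^{H_0}$, with $H_0>\frac12$, be an fBm in a separable Hilbert space $Y$ with trace-class covariance $Q$. Let $\mathcal L_2^0(Y,V)$ be the space of $Q$-Hilbert–Schmidt operators. Wiener integrals of deterministic functions are Gaussian and satisfy (see [11, Section 2])

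$$
\mathbb E\Big\|\int_s^t\psi\,dB^{H_0}\Big\|_V^2\le 2H_0(t-s)^{2H_0-1}\int_s^t\|\psi\|^2_{\mathcal L_2^0(Y,V)} . \tag{2.2}
$$

### 2.3. Semimartingales

A process is *simple* if it is a finite sum $\sum_kh_k1_{(t_k,t_{k+1}]}$, with deterministic $t_k$ and bounded $\mathcal F_{t_k}$-measurable $h_k$.

We use the Bichteler–Dellacherie theorem [3, 19] in the following form. A continuous adapted real process $\beta$ is a semimartingale on $[a,b]$ if and only if the integrals $\int_a^bh\,d\beta$, with $h$ simple and $|h|\le1$, are bounded in probability. It suffices to test $h$ on dyadic partitions of $[a,b]$. The usual statement allows stopping times, and this form follows by rounding them up and using continuity.

**Definition 2.3.** A continuous adapted real process is *nowhere a semimartingale* if there is no interval $[a,b]\subset[0,T]$, $a<b$, on which it is a semimartingale under some probability $\mathbb Q\ll\mathbb P$.

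**Lemma 2.4.** *The following processes are nowhere semimartingales, in any filtration to which they are adapted:*

1. *a nonzero continuous square-integrable $H$-self-similar process with stationary ergodic increments, where $H\in(0,1)\setminus\{\frac12\}$, such as fBm or the Rosenblatt process;*
2. *a deterministic continuous function with infinite variation on every interval;*
3. *the sum of a Wiener process and an independent fBm of index $H\in(\frac12,\frac34]$.*

*Proof.* Convergence in probability is preserved under $\mathbb Q\ll\mathbb P$.

(1) By scaling and the ergodic theorem, the sum of the $p$-th powers of the absolute increments on the $n$-th dyadic partition is of order $2^{n(1-pH)}$ in probability, for $p=1,2$. So either the quadratic variation is infinite, or it is zero and the total variation is infinite. Neither is possible for a continuous semimartingale.

(2) Take $h$ equal to the sign of the next increment.

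(3) Cheridito [4] proved that this sum is not a semimartingale in its own filtration, for any nonzero coefficient of the fBm. Hence it is not a quasimartingale. By scaling and stationarity, the same holds on any $[a,b]$ for the filtration $\mathcal G_t$ generated by the increments after $a$.

Thus there are partitions, with increments $\Delta_k$, for which the centred Gaussian variables $\alpha_k=\mathbb E[\Delta_k|\mathcal G_{t_k}]$ have standard deviations $s_k$ with $\sum s_k\to\infty$. Markov's inequality gives

$$
\mathbb P\Big(\sum|\alpha_k|\le\epsilon\sum s_k\Big)\le\mathbb P\Big(\sum s_k1_{\{|\alpha_k|\le2\epsilon s_k\}}\ge\tfrac12\sum s_k\Big)\le4\epsilon .
$$

The martingale sum $\sum\operatorname{sgn}(\alpha_k)(\Delta_k-\alpha_k)$ has variance at most $(b-a)+(b-a)^{2H}$. Therefore $\sum\operatorname{sgn}(\alpha_k)\Delta_k\to\infty$ in probability, and the Bichteler–Dellacherie criterion fails under every $\mathbb Q\ll\mathbb P$. ∎

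## 3. Controllability Results

### 3.1. Hypotheses and statements

Hypotheses (H.1)–(H.4) are assumed throughout this section.

**(H.1)** The family $A(t)$ is parabolic, and $B\in\mathcal L(\mathbb R^d,V)$.

**(H.2)** The maps $f:[0,T]\times X\to V^*$ and $g:[0,T]\times X\to V$ are continuous, and Lipschitz in $x$ uniformly in $t$. Moreover $\|g(t,x)-g(t,x')\|\le L_g\|x-x'\|$ with $L_g<1$. The delays $r,\rho:[0,T]\to[0,\tau]$ are continuous, and $\varphi\in C([-\tau,0];X)$.

**(H.3)** The operators $C_1,\dots,C_m\in\mathcal L(X)$ commute. Both $C_j$ and $C_j^*$ restrict to bounded operators on $V$, so that $C_j$ extends to $V^*$. For all $t$ and all $w,w'\in V$,

$$
|\langle(A(t)C_j-C_jA(t))w,w'\rangle|\le c\big(\|w\|_V\|w'\|+\|w\|\|w'\|_V\big). \tag{3.1}
$$

**(H.4)** The process $\beta=(\beta_1,\dots,\beta_m)$ is continuous and adapted, with $\beta(0)=0$. The map $\sigma:[0,T]\to\mathcal L_2^0(Y,V)$ is bounded and measurable. The fBm $B^{H_0}$ is adapted and independent of $\beta$; it is omitted if $\sigma=0$.

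The cyclicity condition is assumed only where stated.

**(H.5)** The space $\mathcal V=\operatorname{span}\{C_{j_1}\cdots C_{j_k}Be:\ k\ge1,\ e\in\mathbb R^d\}$ is dense in $V^*$.

Below, $c$ denotes deterministic constants and $K$ denotes almost surely finite random constants. Put

$$
\Lambda(t)=\exp\Big(-\sum_j\beta_j(t)C_j\Big),\qquad N(t)=\int_0^t\Lambda(s)\sigma(s)dB^{H_0}(s),\qquad z_0=\varphi(0)+g(0,\varphi(-r(0))).
$$

The process $N$ is a Wiener integral conditionally on $\beta$. It is adapted. By (2.2) and Kolmogorov's criterion, it has $\frac12$-Hölder paths in $V$.

**Definition 3.1.** A *solution* of (1.1) on $[0,S)$ is an adapted process $x$, equal to $\varphi$ on $[-\tau,0]$ and with paths in $\mathcal E_t$ for every $t<S$, such that

$$
y(t)=\Lambda(t)\big[x(t)+g(t,x(t-r(t)))\big] \tag{3.2}
$$

satisfies, in $V^*$,

$$
y(t)=z_0+\int_0^t\Lambda(s)\big[A(s)x(s)+f(s,x(s-\rho(s)))+Bu(s)\big]ds+N(t). \tag{3.3}
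$$

This is the Doss–Sussmann meaning of $\circ\,d\beta$. For $C^1$ paths $\beta$ it is equivalent to (1.1) by the product rule.

**Definition 3.2.** A progressively measurable control $u$ is *admissible* on $[0,S]$ if, almost surely, $u\in L^2(0,t;\mathbb R^d)$ for all $t<S$ and $v(t)=\int_0^tu\,ds$ has a finite limit as $t\uparrow S$.

It *steers the system to $\xi$* if, almost surely, $x\in L^2(0,S;V)$ and $x(t)\to\xi$ in $X$ as $t\uparrow S$.

The system is *exactly controllable at time $S$* if, for every $\varphi$ and every $\xi\in L^2(\Omega,\mathcal F_{S-};X)$, some admissible control steers it to $\xi$.

A terminal value is necessarily $\mathcal F_{S-}$-measurable. For the filtration of Theorem 3.5, $\mathcal F_{S-}=\mathcal F_S$.

A *concave modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. For such an $\omega$, and also for $\omega\equiv1$, put

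$$
[u]_\omega=\sup_{s<t}\frac{|\int_s^tu|}{\omega(t-s)} .
$$

Multiplying $u$ by the indicator of an interval does not increase $[u]_\omega$.

**Definition 3.3.** The system has the *$\omega$-tracking property* on $[0,S]$ if the following holds for every $\varphi$. Let $\bar x$ be adapted, with paths in $\mathcal E_S$ and $\bar x(0)=\varphi(0)$. Let $\eta$ be continuous and nonincreasing on $[0,S]$, positive on $[0,S)$, with $\eta(S)=0$. Then for every $\delta>0$ there is an admissible $u$ such that, almost surely,

$$
[u]_\omega\le\delta,\qquad\|x-\bar x\|_{L^2(0,S;V)}\le\delta,\qquad\|x(t)-\bar x(t)\|\le\eta(t)\quad\text{for all }t<S .
$$

The main results are the next two theorems.

**Theorem 3.4.** *Assume (H.1)–(H.5) and $m=1$. The following are equivalent.*

* *(a) $\beta$ is nowhere a semimartingale.*
* *(b) For every $S\in(0,T]$, the tracking property with $\omega\equiv1$ holds on $[0,S]$.*
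* *(c) The system (1.1) is exactly controllable at every time $S\in(0,T]$.*
* *(d) For every $S\in(0,T]$, the deterministic targets to which the system can be steered at time $S$ form a non-meagre subset of $X$.*

**Theorem 3.5.** *Assume (H.1)–(H.4). Let $\beta_1,\dots,\beta_m$ be independent fBms of index $H\in(0,1)$, and let $(\mathcal F_t)$ be the augmented filtration of $\beta$ and $B^{H_0}$. Let $\omega$ be a concave modulus. Then (1.1) is exactly controllable at time $T$ by admissible controls with $[u]_\omega<\infty$ almost surely if and only if*

$$
H\ne\tfrac12,\qquad\text{(H.5) holds},\qquad\text{and}\qquad\int_0^1\omega(h)h^{H-2}dh=\infty . \tag{3.4}
$$

*Under (3.4), the $\omega$-tracking property holds on $[0,T]$. If $H=\frac12$ or the integral converges, every target reached by such a control lies almost surely in the meagre space $X_{\log}$.*

### 3.2. The state equation

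Fix a sample point. Since $L_g<1$, the contraction principle solves (3.2) for $x$. Thus (3.2) is a bijection from $\{x\in\mathcal E_T:x(0)=\varphi(0)\}$ onto $\{y\in\mathcal E_T:y(0)=z_0\}$. It is causal in both directions. The inverse is Lipschitz in the norms of $C([0,t];X)$ and of $\mathcal E_t$, uniformly in $t$. Put

$$
\tilde A=\Lambda A\Lambda^{-1},\qquad F(y)(t)=\Lambda(t)\big[f(t,x(t-\rho(t)))-A(t)g(t,x(t-r(t)))\big].
$$

Then (3.3) is the case $q=\Lambda Bu$ of

$$
y(t)=z_0+\int_0^t\big(\tilde Ay+F(y)+q\big)ds+N(t). \tag{3.5}
$$

We measure forcing terms $q\in L^2(0,T;V^*)$ by a seminorm that is small on rapid oscillations:

$$
|q|_*=\inf\Big\{\|q_1\|_{L^2(0,T;V^*)}+\sup_{t\le T}\Big\|\int_0^tq_2\Big\|_V:\ q=q_1+q_2,\ q_2\in L^2(0,T;V)\Big\}.
$$

Note that $|1_{(s,T]}q|_*\le2|q|_*$.

**Lemma 3.6.** *The family $\tilde A$ is parabolic, with random constants. For each $q\in L^2(0,T;V^*)$, equation (3.5) has a unique solution $y^q\in\mathcal E_T$. It depends causally on $q$, and it is adapted when $q$ is progressively measurable. The corresponding states satisfy*

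$$
\|x^q-x^{q'}\|_{\mathcal E_T}\le K|q-q'|_*, \tag{3.6}
$$

*with $K$ independent of $q$ and $q'$.*

*Proof.* For an operator $R$, let $[R]$ be the best constant in (3.1) with $R$ in place of $C_j$. Let $\|R\|_0$ be the largest of the norms of $R$ on $X$, of $R$ on $V$, and of $R^*$ on $V$. Then $[RR']\le[R]\|R'\|_0+\|R\|_0[R']$, and so $[e^R]\le[R]e^{\|R\|_0}$. Since $\tilde A-A=\Lambda(A\Lambda^{-1}-\Lambda^{-1}A)$, we obtain

$$
|\langle(\tilde A-A)w,w\rangle|\le K\|w\|_V\|w\|.
$$

Hence $\tilde A$ is parabolic. By (H.2),

$$
\|F(y)(t)-F(y')(t)\|_{V^*}\le K\sup_{s\le t}\|y(s)-y'(s)\|.
$$

Lemma 2.1 and Picard iteration, applied to $y-N$, give existence, uniqueness and causality. The Galerkin and Picard approximations are adapted, so their limit is adapted.

Finally, write $q-q'=q_1+q_2$ and $J(t)=\int_0^tq_2$. The function $w=y^q-y^{q'}-J$ starts at $0$ and solves

$$
w'=\tilde Aw+\tilde AJ+F(y^q)-F(y^{q'})+q_1.
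$$

Lemma 2.1 and Gronwall's inequality give (3.6). ∎

### 3.3. New directions from the noise

For a real simple process $\theta$ and $w\in V$, put

$$
D_{j,w}(\theta)=\sup_{t\le T}\Big\|\int_0^t\theta(s)\Lambda(s)w\,ds-\int_0^t\Lambda(s)C_jw\,ds\Big\|_V .
$$

The following property says that an oscillating force along $w$ can imitate a constant force along $C_jw$.

**(A$_\omega$)** For all $j$, $w\in V$ and $\delta>0$, there is a simple $\theta$ with $[\theta]_\omega\le\delta$ and $\mathbb P(D_{j,w}(\theta)>\delta)\le\delta$.

**Lemma 3.7.** *If $m=1$ and $\beta$ is nowhere a semimartingale, then* (A$_\omega$) *holds with $\omega\equiv1$.*

*Proof.* Write $C=C_1$, and fix $w\in V$ and $\gamma\in(0,\frac12]$.

**Step 1: a discrete decomposition.** Fix an interval $[a,b]$. Let $Z$ be $\beta-\beta(a)$, stopped when its absolute value first reaches $\gamma$ after time $a$. Let

$$
G=\Big\{\sup_{[a,b]}|\beta-\beta(a)|<\gamma\Big\}.
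$$

On the partition $(t_k)$ of $[a,b]$ into $2^n$ equal parts, put

$$
Z_k=Z(t_k),\qquad\Delta_k=Z_{k+1}-Z_k,\qquad\alpha_k=\mathbb E[\Delta_k|\mathcal F_{t_k}],\qquad\nu=2^n\wedge\min\Big\{k:\sum_{i<k}|\alpha_i|\ge1\Big\}.
$$

Then $\{k<\nu\}\in\mathcal F_{t_k}$ and $\sum_{k<\nu}|\alpha_k|\le1+2\gamma\le2$. The identity $\sum_{k<\nu}\Delta_k^2=Z_\nu^2-2\sum_{k<\nu}Z_k\Delta_k$ gives

$$
\mathbb E\sum_{k<\nu}\Delta_k^2\le\gamma^2+2\gamma\,\mathbb E\sum_{k<\nu}|\alpha_k|\le5\gamma . \tag{3.7}
$$

**Step 2: the level $1$ is reached.** Let $E_n=G\cap\{\sum_{k<2^n}|\alpha_k|<1\}$. We claim that $\mathbb P(E_n)\to0$.

Otherwise, a subsequence of $1_{E_n}$ converges weakly in $L^2(\Omega)$ to some $\psi\ge0$ with $\mathbb E\psi>0$ and $\psi=0$ off $G$. Let $h$ be simple on a dyadic partition, with $|h|\le1$. For large $n$ it has an $\mathcal F_{t_k}$-measurable value $h_k$ on each $(t_k,t_{k+1}]$. On $E_n$ we have $\nu=2^n$, so (3.7) gives

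$$
\mathbb E\Big[1_{E_n}\Big|\int_a^bh\,dZ\Big|\Big]\le\mathbb E\sum_{k<\nu}|\alpha_k|+\mathbb E\Big|\sum_{k<\nu}h_k(\Delta_k-\alpha_k)\Big|\le2+\sqrt{5\gamma}.
$$

The variable $\int h\,dZ$ is bounded and does not depend on $n$. Passing to the limit gives $\mathbb E[\psi|\int_a^bh\,d\beta|]\le4$. By the Bichteler–Dellacherie theorem, $\beta$ is a semimartingale on $[a,b]$ under $\mathbb Q=\psi\mathbb P/\mathbb E\psi$. This contradiction proves the claim.

**Step 3: the gain on one interval.** Put

$$
s_k=\operatorname{sgn}(\alpha_k)1_{\{k<\nu\}},\qquad\Gamma_l=\sum_{k<l}s_k\alpha_k .
$$

Then $0\le\Gamma_l\le1+2\gamma$, and $\Gamma_{2^n}\ge1$ on $G\setminus E_n$. Let $\phi(s)=e^{-sC}w$, and define $e_l\in V$ by

$$
-\sum_{k<l}s_k\big(\phi(Z_{k+1})-\phi(Z_k)\big)=\Gamma_lCw+e_l . \tag{3.8}
$$

By Taylor's formula in $V$,

$$
\phi(Z_{k+1})-\phi(Z_k)=-\alpha_kCw+O(\gamma|\alpha_k|)+\phi'(Z_k)(\Delta_k-\alpha_k)+O(\Delta_k^2).
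$$

The third term contributes a $V$-valued martingale. Doob's inequality and (3.7) give

$$
\mathbb E\max_l\|e_l\|_V\le c\sqrt\gamma, \tag{3.9}
$$

where $c$ depends only on $C$ and $w$.

**Step 4: concatenation.** Divide $[0,T]$ into $M$ equal intervals $[a_i,a_{i+1}]$, and apply the construction to each. A superscript $i$ marks the resulting objects. Number all the grid points consecutively as $t_k$, and put $v_k=(T/M)s_k$ and $v_{-1}=0$.

Work on $\Omega'=\bigcap_i(G^i\setminus E_n^i)$. For $t\in[a_i,a_{i+1}]$ we have $\Lambda(t)w=\Lambda(a_i)\phi(Z^i(t))$ and $\|\Lambda(t)-\Lambda(a_i)\|_{\mathcal L(V)}\le K\gamma$. Completed intervals have $\Gamma^i\in[1,1+2\gamma]$, and the current one has $\Gamma^i\in[0,2]$. Hence (3.8) gives

$$
\max_l\Big\|-\sum_{k<l}v_k\big(\Lambda(t_{k+1})-\Lambda(t_k)\big)w-\int_0^{t_l}\Lambda Cw\,ds\Big\|_V\le K\Big(\gamma+\frac1M+\frac1M\sum_i\max_l\|e^i_l\|_V\Big), \tag{3.10}
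$$

with $K$ independent of $\gamma$, $M$ and $n$. For $\epsilon$ smaller than the mesh, set

$$
\theta=\epsilon^{-1}\sum_k(v_k-v_{k-1})1_{(t_k,t_k+\epsilon]} .
$$

This process is simple, and $[\theta]_1\le2T/M$. For $t\in[t_l,t_{l+1}]$, continuity of $\Lambda$ and summation by parts give

$$
\int_0^t\theta\Lambda w\,ds=-\sum_{k<l}v_k\big(\Lambda(t_{k+1})-\Lambda(t_k)\big)w+O(K/M)+o(1),
$$

uniformly in $t$ as $\epsilon\to0$.

Now choose the parameters in order. Take $\gamma$ small, using (3.9). Take $M$ large, so that $\bigcap_iG^i$ has probability close to one by uniform continuity of $\beta$. Take $n$ large, so that $\Omega'$ also has probability close to one by Step 2. Finally take $\epsilon$ small. Then (3.10) proves the lemma. ∎

**Lemma 3.8.** *Let the $\beta_j$ be independent fBms of index $H\ne\frac12$. Let $\omega$ be a concave modulus with $\int_0^1\omega(h)h^{H-2}dh=\infty$. Then* (A$_\omega$) *holds.*

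*Proof.* Fix $j$ and $w$.

**Step 1: one frequency.** Let $\chi=1_{(0,1/2]}-1_{(1/2,1]}$. The covariance of $\beta_j(1)$ and $\beta_j(1+s)-\beta_j(1)$ is

$$
R(s)=\tfrac12\big((1+s)^{2H}-s^{2H}-1\big).
$$

Since $H\ne\frac12$, this function is strictly monotone. Therefore

$$
c_H:=-\sqrt{2/\pi}\int_0^1\chi(s)R(s)ds\ne0 .
$$

Put $\epsilon=\epsilon_n=T2^{-n}$ and $s_k=\operatorname{sgn}\big(\beta_j(k\epsilon)-\beta_j((k-1)\epsilon)\big)$. Define the simple process

$$
\theta_n(t)=c_H^{-1}\epsilon^{-H}\sum_{k=1}^{2^n-1}s_k\,\chi(t/\epsilon-k).
$$

Since $\chi$ has mean zero,

$$
\Big|\int_s^t\theta_n\Big|\le|c_H|^{-1}\epsilon_n^{-H}\min(t-s,\epsilon_n). \tag{3.11}
$$

Let $o_k=\sup_{0\le s\le\epsilon}|\beta(k\epsilon+s)-\beta(k\epsilon)|$. Expanding the exponential to first order gives

$$
\int_{k\epsilon}^{(k+1)\epsilon}\theta_n\Lambda w\,dt=\epsilon\sum_iU_{ik}\Lambda(k\epsilon)C_iw+O(K\epsilon^{1-H}o_k^2),
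$$

where

$$
U_{ik}=-c_H^{-1}s_k\,\epsilon^{-H}\int_0^1\chi(s)\big(\beta_i(k\epsilon+s\epsilon)-\beta_i(k\epsilon)\big)ds .
$$

If $(G,G')$ is centred Gaussian and $G$ has variance one, then $\mathbb E[\operatorname{sgn}(G)G']=\sqrt{2/\pi}\,\mathbb E[GG']$. Together with the independence of the components, this gives $\mathbb EU_{ik}=\delta_{ij}$. By self-similarity, $\bar U_{ik}=U_{ik}-\delta_{ij}$ is a segment of a centred, square-integrable, stationary ergodic sequence in $k$, whose law does not depend on $n$.

Group the indices $k$ into consecutive blocks of length $\ell=\lceil\epsilon^{-1/4}\rceil$, and freeze $\Lambda$ on each block. Let $\operatorname{osc}$ be the modulus of continuity of $\beta$ on $[0,T]$. We obtain $D_{j,w}(\theta_n)\le K\mathcal R_n$, with $K$ independent of $n$ and

$$
\begin{aligned}
\mathcal R_n={}&\epsilon^{1-H}\Big(1+\sum_ko_k^2\Big)+\operatorname{osc}(\ell\epsilon)\Big(1+\epsilon\sum_{i,k}|\bar U_{ik}|\Big)\\
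&+\epsilon\sum_i\sum_{\text{full blocks }I}\Big|\sum_{k\in I}\bar U_{ik}\Big|+\ell\epsilon\max_{i,k}|\bar U_{ik}| .
\end{aligned}
$$

The first term covers the Taylor remainders, the initial cell and an unfinished cell. Its expectation is $O(\epsilon^{1-H}+\epsilon^H)$. The second covers the freezing of $\Lambda$, and its expectation tends to zero by the Cauchy–Schwarz inequality. The expectation of the third is at most $T\sum_i\mathbb E|\ell^{-1}\sum_{k=1}^\ell\bar U_{ik}|$, which tends to zero by the ergodic theorem. The last covers an unfinished block, and its expectation is $O(\ell\epsilon^{1/2})$. Thus $\mathbb E\mathcal R_n\to0$.

**Step 2: superposition of frequencies.** Let $\omega'$ be the right derivative of $\omega$, and put $m_n=\omega'(\epsilon_n)-\omega'(2\epsilon_n)\ge0$ for $n\ge1$. For $t\le T$, concavity gives

$$
\omega(t)=\omega'(T)t+\int_{(0,T]}\min(t,s)\,(-d\omega'(s)).
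$$

Therefore

$$
\sum_nm_n\min(t,\epsilon_n)\le\omega(t)\le\omega'(T)t+\sum_nm_n\min(t,2\epsilon_n). \tag{3.12}
$$

Since $\int_0^\infty\min(t,\epsilon)t^{H-2}dt=\epsilon^H/(H(1-H))$, the hypothesis on $\omega$ and the upper bound imply that $M_p:=\sum_{n\le p}m_n\epsilon_n^H\to\infty$. For large $p$, consider the convex combination

$$
\Theta_p=M_p^{-1}\sum_{n\le p}m_n\epsilon_n^H\theta_n .
$$

By (3.11) and the lower bound in (3.12), $[\Theta_p]_\omega\le(|c_H|M_p)^{-1}\to0$. By convexity,

$$
D_{j,w}(\Theta_p)\le K\,M_p^{-1}\sum_{n\le p}m_n\epsilon_n^H\mathcal R_n .
$$

The weighted average tends to zero in $L^1(\Omega)$, because $\mathbb E\mathcal R_n\to0$ and $M_p\to\infty$. Hence $D_{j,w}(\Theta_p)\to0$ in probability. ∎

### 3.4. From new directions to exact controllability

**Proposition 3.9.** *Assume (H.5) and* (A$_\omega$). *Then the $\omega$-tracking property holds on $[0,T]$. For every $\delta>0$, the system is exactly controllable at time $T$ by controls with $[u]_\omega\le\delta$, and the state can be chosen with $\mathbb E\|x\|_{\mathcal E_T}^2<\infty$.*

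*Proof.* **Step 1: every forcing term can be imitated.** Consider progressively measurable processes $q$ with paths in $L^2(0,T;V^*)$. Let $\mathcal Q$ consist of those for which, given $\delta>0$, there is a simple control $u$ with

$$
[u]_\omega\le\delta,\qquad\mathbb P(|\Lambda Bu-q|_*>\delta)\le\delta .
$$

This is a linear space, closed under convergence in probability for $|\cdot|_*$. If $h$ and $\theta$ are real simple processes, so is $h\theta$, and

$$
[h\theta]_\omega\le c_h[\theta]_\omega,\qquad|h\theta\Lambda w-h\Lambda C_jw|_*\le c_hD_{j,w}(\theta). \tag{3.13}
$$

Take $w=Be$ and $u=h\theta e$. Then (A$_\omega$) shows that $h\Lambda C_jBe\in\mathcal Q$.

Next, suppose that $h\Lambda w\in\mathcal Q$ for all simple $h$. Then $h\theta\Lambda w\in\mathcal Q$, and (3.13) with (A$_\omega$) gives $h\Lambda C_jw\in\mathcal Q$. By induction, $h\Lambda w\in\mathcal Q$ for all simple $h$ and all $w\in\mathcal V$.

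For any $q$, (H.5) allows us to approximate $\Lambda^{-1}q$ in $L^2(0,T;V^*)$, in probability, by finite sums $\sum h_lw_l$ with $h_l$ simple and $w_l\in\mathcal V$. Hence every $q$ belongs to $\mathcal Q$.

**Step 2: tracking in probability after a stopping time.** Let $u^0$ be a bounded control with state $x^0$, and let $\nu\le T$ be a stopping time. Let $\hat x$ be adapted, with paths in $\mathcal E_T$ and $\hat x=x^0$ on $[0,\nu]$. We claim that for each $\delta>0$ there is a bounded control $u$, zero on $[0,\nu]$, such that the state $x$ of $u^0+u$ satisfies

$$
[u]_\omega\le\delta,\qquad\mathbb P(\|x-\hat x\|_{\mathcal E_T}\ge\delta)\le\delta . \tag{3.14}
$$

Let $\hat y$ and $y^0$ correspond to $\hat x$ and $x^0$ by (3.2). Extend $e=\hat y-y^0$ by zero to negative times, and put $e_\epsilon(t)=\epsilon^{-1}\int_{t-\epsilon}^te(s)ds$. The process $e_\epsilon$ is adapted, has paths in $H^1(0,T;V)$, vanishes on $[0,\nu]$, and tends to $e$ in $\mathcal E_T$. Set

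$$
q_\epsilon=e_\epsilon'-\tilde Ae_\epsilon+F(y^0)-F(y^0+e_\epsilon).
$$

Then $q_\epsilon$ vanishes on $[0,\nu]$, and $y^0+e_\epsilon$ solves (3.5) with forcing $\Lambda Bu^0+q_\epsilon$. The corresponding state tends to $\hat x$ in $\mathcal E_T$.

Fix a small $\epsilon$, apply Step 1 to $q_\epsilon$, and multiply the resulting control by $1_{(\nu,T]}$. Estimate (3.6) gives (3.14).

**Step 3: tracking with probability one.** Let $\bar x$, $\eta$ and $\delta$ be as in Definition 3.3. Put

$$
T_n=T(1-2^{-n}),\qquad\delta_n=2^{-n-2}\min\{1,\delta,\eta(T_{n+1})\}.
$$

We construct increasing stopping times $\nu_n\le T_n$ and bounded controls $u^n$, zero after $\nu_n$, whose states satisfy

$$
\|x^n(t)-\bar x(t)\|\le(1-2^{-n})\eta(t),\qquad t\le\nu_n . \tag{3.15}
$$

Start with $\nu_0=0$ and $u^0=0$. Given $\nu_n$ and $u^n$, let $\hat x_n=x^n$ on $[0,\nu_n]$, and

$$
\hat x_n(t)=\bar x(t)+\frac{\eta(t)}{\eta(\nu_n)}P_{k_n(t-\nu_n)}\big(x^n(\nu_n)-\bar x(\nu_n)\big),\qquad t\ge\nu_n .
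$$

Then $\|\hat x_n-\bar x\|\le(1-2^{-n})\eta$ on $[0,T]$. By (2.1), a large deterministic $k_n$ also ensures that $\|\hat x_n-\bar x\|_{L^2(\nu_n,T;V)}\le\delta_n$.

Apply Step 2 to $u^n$, $\nu_n$, $\hat x_n$ and $\delta_n$. Call the additional control $\tilde u$ and the resulting state $\tilde x$. Define

$$
\nu_{n+1}=T_{n+1}\wedge\inf\{t:\|\tilde x-\hat x_n\|_{\mathcal E_t}\ge\delta_n\},\qquad u^{n+1}=u^n+\tilde u1_{[0,\nu_{n+1}]} .
$$

The norm in this formula is continuous in $t$ and vanishes for $t\le\nu_n$. Hence (3.15) holds for $n+1$, and

$$
\|x^{n+1}-\bar x\|_{L^2(\nu_n,\nu_{n+1};V)}\le2\delta_n,\qquad[u^{n+1}-u^n]_\omega\le\delta_n,\qquad\mathbb P(\nu_{n+1}<T_{n+1})\le\delta_n .
$$

By the Borel–Cantelli lemma, almost surely $\nu_n=T_n$ for all large $n$. Define $u=u^n$ on $[0,\nu_n]$. Its paths are bounded on compact subsets of $[0,T)$. The primitives of the $u^n$ converge uniformly on $[0,T]$, so $u$ is admissible. Since $\sum2\delta_n\le\delta$, the tracking property follows.

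**Step 4: reaching the target.** Let $\xi\in L^2(\Omega,\mathcal F_{T-};X)$. Define $M$ to be affine on each $[T_n,T_{n+1}]$, with

$$
M(0)=\varphi(0),\qquad M(T_{n+1})=\mathbb E[\xi|\mathcal F_{T_n}],\qquad M(T)=\xi .
$$

This process is adapted, and it is continuous by martingale convergence. Doob's inequality gives $\mathbb E\sup_t\|M(t)\|^2<\infty$.

Put $\bar x(t)=P_{\sqrt{t(T-t)}}M(t)$. Then $\bar x(0)=\varphi(0)$ and $\bar x(T)=\xi$, and (2.1) gives $\mathbb E\|\bar x\|^2_{\mathcal E_T}<\infty$. Tracking $\bar x$ with $\eta(t)=T-t$ steers the system to $\xi$. ∎

### 3.5. The obstruction and the proofs of the theorems

Write $I(t)=\int_0^t\Lambda Bu\,ds$.

**Lemma 3.10.** *Suppose that, at a given sample point, $I$ is bounded in $V$ on $[0,S)$ and $x(t)\to x_1$ in $X$ as $t\uparrow S$. Then $x_1\in X_{\log}$.*

*Proof.* The state is bounded in $X$, so $F(y)$ is bounded in $V^*$. The function $w=y-I-N$ solves $w'=\tilde Aw+h$, with

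$$
h=\tilde A(I+N)+F(y)\in L^\infty(0,S;V^*).
$$

By Lemmas 2.1 and 2.2, $w\in\mathcal E_S$ and $w(S)\in X_{\log}$. Thus $I=y-w-N$ converges in $X$ at $S$. Since $I$ is bounded in $V$, its limit lies in $V$. Hence $y(S)\in X_{\log}$, and

$$
x_1=\Lambda(S)^{-1}y(S)-g(S,x(S-r(S)))\in X_{\log}.\qquad∎
$$

**Remark 3.11.** If $u\in L^1(0,S)$, then $I$ is bounded in $V$. So integrable controls never give exact controllability. If all $C_j=0$, then $I=Bv$ is bounded for every admissible control. So the multiplicative noise is also indispensable.

**Proof of Theorem 3.4.** Lemma 3.7 and Proposition 3.9, applied on $[0,S]$, show that (a) implies (b). Step 4 of that proposition shows that (b) implies (c). Baire's theorem shows that (c) implies (d).

Suppose that (a) fails. Then $\beta$ is a semimartingale on some $[a,S]$ under some $\mathbb Q\ll\mathbb P$. By Itô's formula, the columns of $\Lambda B$ are continuous $V$-valued $\mathbb Q$-semimartingales on $[a,S]$. For an admissible $u$ and $a\le t<S$, integration by parts gives

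$$
I(t)=I(a)+\Lambda(t)Bv(t)-\Lambda(a)Bv(a)-\int_a^td(\Lambda B)\,v . \tag{3.16}
$$

The process $v$ is adapted and continuous on the closed interval $[a,S]$. The stochastic integral therefore extends continuously to $S$, and $I$ is bounded $\mathbb Q$-almost surely. By Lemma 3.10, every target reached at time $S$ lies $\mathbb Q$-almost surely in $X_{\log}$. In particular, every deterministic one lies in $X_{\log}$, and (d) fails. ∎

**Proof of Theorem 3.5.** Under (3.4), Lemma 3.8 and Proposition 3.9 give tracking and exact controllability. It remains to show that each condition is necessary.

**Step 1: $H=\frac12$.** Here $\beta$ is an $(\mathcal F_t)$-Brownian motion. The argument based on (3.16) applies for any $m$, with $\mathbb Q=\mathbb P$ and $[a,S]=[0,T]$. Every target reached lies almost surely in $X_{\log}$.

**Step 2: the integral converges.** Let $O_n=\sum_{k<2^n}o_k$, with $o_k$ as in Lemma 3.8 at mesh $\epsilon_n=T2^{-n}$. Then $\mathbb EO_n=c2^{n(1-H)}$. Convergence of the integral therefore implies

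$$
\sum_n\omega(\epsilon_n)O_n<\infty\quad\text{almost surely}.
$$

Fix $t<T$, put $t_k=t\wedge k\epsilon_n$, and let

$$
\Sigma_n=\sum_k\big(\Lambda(t_{k+1})-\Lambda(t_k)\big)Bv(t_k).
$$

Then $\Sigma_0=0$. Since $v$ has finite variation on $[0,t]$, we have $\Sigma_n\to\Lambda(t)Bv(t)-I(t)$. Comparing successive partitions gives

$$
\Sigma_n-\Sigma_{n-1}=\sum_k\big(\Lambda(t_{2k+2})-\Lambda(t_{2k+1})\big)B\big(v(t_{2k+1})-v(t_{2k})\big).
$$

The $V$-norm of this difference is at most $K[u]_\omega\,\omega(\epsilon_n)O_n$, uniformly in $t$. Thus $I$ is bounded, and Lemma 3.10 places every target reached in $X_{\log}$. This step does not use adaptedness.

**Step 3: (H.5) fails.** There is a $p\in V$ with $\|p\|=1$ that is orthogonal to $\mathcal V$. Expanding the exponential gives $\langle p,\Lambda Bu\rangle=\langle p,Bu\rangle$. If a control with $[u]_\omega<\infty$ steers the system to some target, then $y\in\mathcal E_T$, and (3.5) gives

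$$
|\langle p,y(T)-y(t)\rangle|\le K\big(\omega(T-t)+\sqrt{T-t}\big). \tag{3.17}
$$

We construct a target that cannot be predicted at this rate. Choose $t_n\uparrow T$ strictly, with $\omega(T-t_n)+(T-t_n)^{H/2}\le4^{-n}$. Let $W$ be a Wiener process generating the filtration of $\beta_1$. By independence, it is an $(\mathcal F_t)$-Wiener process. Put

$$
\varepsilon_n=\operatorname{sgn}(W(t_{n+1})-W(t_n)),\qquad\psi=\sum_{n\ge1}3^{-n}\varepsilon_n .
$$

If $r(T)>0$, let $\xi=\psi\Lambda(T)^{-1}p$. If $r(T)=0$, let $\xi$ be the unique solution of $\xi+g(T,\xi)=\psi\Lambda(T)^{-1}p$. In both cases $\xi\in L^2(\Omega,\mathcal F_{T-};X)$, because $\|\Lambda(T)^{-1}\|\le e^{c|\beta(T)|}$.

Suppose that $\xi$ is reached. Put $G=g(T,x(T-r(T)))$ in the first case and $G=0$ in the second. Then $\psi=\langle p,y(T)-\Lambda(T)G\rangle$. For all $n$ beyond a deterministic index, the variable

$$
a_n=\langle p,y(t_n)-\Lambda(t_n)G\rangle
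$$

is $\mathcal F_{t_n}$-measurable. By (3.17) and the $H/2$-Hölder continuity of $\Lambda$, we have $|\psi-a_n|\le K4^{-n}$.

The number $\psi-\sum_{k<n}3^{-k}\varepsilon_k$ has sign $\varepsilon_n$ and absolute value at least $3^{-n}/2$. So, almost surely, for all large $n$,

$$
\varepsilon_n=\operatorname{sgn}\Big(a_n-\sum_{k<n}3^{-k}\varepsilon_k\Big).
$$

Each of these events belongs to $\mathcal F_{t_{n+1}}$ and has conditional probability at most $\frac12$ given $\mathcal F_{t_n}$. The probability that they hold for all large $n$ is therefore zero. This contradiction completes the proof. ∎

## 4. An Illustrative Example

Let $D\subset\mathbb R^n$ be a bounded domain, and let $\Delta$ be the Dirichlet Laplacian. For $\zeta\in D$ consider

$$
\begin{cases}
dz=\big[\Delta x+b(t,\zeta)x+f_1(t,x(t-\rho(t),\zeta))+b_0(\zeta)u(t)\big]dt+\sigma(t)dB^{H_0}(t)+\varepsilon\displaystyle\sum_{j=1}^n\zeta_j\,z\circ d\beta_j(t),\\
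z(t)=x(t)+(I-\Delta)^{-1/2}g_1(t,x(t-r(t),\cdot)),\\
x=0\ \text{on }\partial D,\qquad x=\varphi\ \text{on }[-\tau,0].
\end{cases}\tag{4.1}
$$

The control $u$ is real valued and $\varepsilon\ne0$. We assume the following.

* The function $b$ is bounded and measurable.
* The functions $f_1$ and $g_1$ are continuous, and Lipschitz in the second variable uniformly in $t$. The Lipschitz constant of $g_1$ is less than one.
* The profile $b_0\in H_0^1(D)$ is nonzero almost everywhere. The first Dirichlet eigenfunction is one choice.
* The delays, the initial data and the noises are as in (H.2) and (H.4).

Take $X=L^2(D)$, $V=H_0^1(D)$, $A(t)=\Delta+b(t,\cdot)$, $Bu=ub_0$ and $C_jw=\varepsilon\zeta_jw$. Then (H.1) and (H.2) hold. Hypothesis (H.3) follows from

$$
\langle(A(t)C_j-C_jA(t))w,w'\rangle=\varepsilon\int_D(w'\partial_jw-w\,\partial_jw')\,d\zeta .
$$

To check (H.5), let $p\in L^2(D)$ be orthogonal to $\mathcal V$. All moments of the integrable function $\zeta_1b_0p$ then vanish. By the Weierstrass theorem this function is zero, so $p=0$. Thus $\mathcal V$ is dense in $X$, and hence in $V^*$.

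**Fractional noise.** Let the $\beta_j$ be independent fBms of index $H$, with the filtration of Theorem 3.5, and let $0<\alpha\le1$. Then (4.1) is exactly controllable in $L^2(D)$, by one adapted scalar control with $\alpha$-Hölder primitive, if and only if

$$
H\ne\tfrac12\qquad\text{and}\qquad\alpha\le1-H .
$$

This holds for every dimension $n$, every $T>0$ and every $\varepsilon\ne0$. For a concave modulus equal to $h^{1-H}|\log h|^{-\gamma}$ near zero, the second condition becomes $\gamma\le1$. For $\varepsilon=0$, only targets in the meagre space $X_{\log}$ can be reached.

**Other noises.** Let $D=(0,\pi)$, as in the example of [11], and let $b_0=\sin\zeta$. Then $m=1$, and Theorem 3.4 and Lemma 2.4 give exact controllability at every time when $\beta$ is a Rosenblatt process. The same holds when $\beta$ is a deterministic continuous nowhere differentiable function with $\beta(0)=0$.

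Finally, let $\sigma=0$, let $\beta$ be the sum of a Wiener process and an independent fBm of index $H\in(\frac12,1)$, and use the augmented filtration of $\beta$. For $H>\frac34$, this process is equivalent in law to a Wiener process [4], so it is a semimartingale. By Theorem 3.4 and Lemma 2.4, the system is exactly controllable at every time if and only if $H\le\frac34$.
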